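# Bandit Feedback versus Full Supervision in Universal Online Learning: A Proof by Splitting and an Urn

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025) proved that a concept class with countably many labels is universally online learnable under bandit feedback exactly when it has no infinite multiclass Littlestone tree. Their result covers both the realizable and the agnostic settings. We give a short, self-contained proof of both dichotomies, against adaptive adversaries.

The proof rests on two lemmas. The first says that a class which cannot be covered by countably many experts splits, at a single instance, into two such classes. It replaces infinite games and ordinal ranks. The second analyzes a bandit algorithm that draws a ball from an urn and replaces it after a mistake. It replaces the high-probability analysis of importance-weighted exponential weights. The only results used without proof are Markov's inequality, the Borel–Cantelli lemma, and Fatou's lemma.

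**Keywords:** Online Learning, Universal Learning, Bandit Feedback, Littlestone Trees, Urn Models

## 1. Introduction

Imagine a help desk that answers each request with one article from an unlimited library. A customer reports whether the article solved the problem, but never says which article would have. A second help desk is shown the right article after every request. Is there anything that the second desk can eventually learn and the first cannot?

The first desk faces *multiclass online learning under bandit feedback*, while the second has *full supervision*. If one mistake bound must serve for all data sequences, the two problems differ sharply. For example, the constant functions with values in $\mathbb{N}$ can be learned with one mistake under full supervision, but admit no finite bound under bandit feedback.

In the *universal* framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), the guarantee may depend on the sequence. Hanneke, Shaeiri, and Wang (2025), henceforth HSW, showed that the two kinds of feedback then make exactly the same classes learnable. Their reductions are brief, but rely on two substantial imported results: the characterization of universal online learning under full supervision, and a regret theorem for adversarial bandits with countably many experts. This paper proves their theorems without either import.

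### 1.1. Related Work and Backgrounds

**Universal Learning.** Bousquet et al. (2021) connected infinite Littlestone trees to online learning through the games of Gale and Stewart (1953). Hanneke, Moran, and Zhang (2023) extended the connection to countable label spaces, using an ordinal-valued function on game positions. HSW derive the realizable bandit theorem from this in two ways. The shorter one, for which they acknowledge an anonymous reviewer, enumerates a countable family of experts. That argument and its agnostic extension form the simplest previous proof that we know. Related work on i.i.d. data (Hanneke, Shaeiri, and Zhang, 2025) and on transductive learning (Hanneke and Wang, 2026) concerns different protocols.

**Covering by Experts.** Representing a class by experts that see only instances is an idea of Ben-David, Pál, and Shalev-Shwartz (2009); see also the sequential covers of Rakhlin, Sridharan, and Tewari (2015). Countable families of such experts are central in Hanneke and Wang (2024) and in HSW. Trying them one after another is the identification by enumeration of Gold (1967).

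**Bandit Feedback.** For the agnostic setting, HSW use the algorithm EXPINF of Blanchard, Hanneke, and Jaillet (2022). Following a scheme of Hanneke (2021), it restarts Exp3-IX, as analyzed by Neu (2015), on growing sets of experts. Zimmert and Marinov (2024) showed that adversarial bandits can be solved without importance weights, and the reciprocal of an arm's probability appears in their analysis, much as in ours. Their bounds concern pseudo-regret against oblivious adversaries, whereas our comparator may depend on the play.

**Urn Models.** Keeping an action after a success and reconsidering it after a failure goes back to Robbins (1952). Urn versions for clinical trials include the rule of Wei and Durham (1978) and the drop-the-loser rule of Ivanova (2003). Our urn is a variant of the process of Moran (1958), with mutation. Lazarsfeld and Alistarh (2023) obtain no-regret guarantees from imitation in a population of agents. We have not seen the particular analysis of Section 4 elsewhere.

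### 1.2. Overview of the Main Results

The four statements below are due to HSW and carry their numbering. Our contribution is the proof. Throughout, $\mathcal{X}$ is an arbitrary non-empty set, $\mathcal{Y}$ is a non-empty countable set, and $\mathcal{C}\subseteq\mathcal{Y}^{\mathcal{X}}$ is a concept class.

#### 1.2.1. Realizable Setting

**Theorem 1** *Under bandit feedback, the following dichotomy holds.*

- *If $\mathcal{C}$ has no infinite multiclass Littlestone tree, some deterministic learner makes finitely many mistakes against every realizable adversary.*
- *If $\mathcal{C}$ has such a tree, some realizable adversary forces every learner, randomized or not, to make at least $T/2$ expected mistakes in the first $T$ rounds, for all $T$.*

**Corollary 2** *In the realizable setting, bandit feedback and full supervision have the same learnable classes, namely those without an infinite multiclass Littlestone tree.*

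#### 1.2.2. Agnostic Setting

**Theorem 3** *Under bandit feedback, the following dichotomy holds for the regret $R_T$.*

- *If $\mathcal{C}$ has no infinite multiclass Littlestone tree, some learner satisfies $\limsup_T \mathbb{E}[R_T]/T\le 0$, and $\limsup_T R_T/T\le 0$ almost surely, against every adversary.*
- *If $\mathcal{C}$ has such a tree, some adversary forces $\mathbb{E}[R_T]\ge T/2$ for every learner and all $T$.*

**Corollary 4** *In the agnostic setting, bandit feedback and full supervision have the same learnable classes, namely those without an infinite multiclass Littlestone tree.*

### 1.3. Overview of the Techniques

#### 1.3.1. Realizable Setting

The previous route assigns ordinal values to the positions of a game and builds a fully supervised learner whose mistakes decrease the value. It then simulates that learner on every finite list of corrections to obtain countably many experts.

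We obtain the experts directly, with no rank and no intermediate learner. Call a class *large* if countably many experts do not suffice for it. We show that every large class splits into two large classes, and repeated splitting produces an infinite tree. This follows the pattern of the classical proof that an uncountable closed set contains a Cantor set (see Kechris, 1995). The splitting step borrows the principle behind the Standard Optimal Algorithm of Littlestone (1988): predict the one label that might leave the problem hard. The remaining steps, enumeration and a random walk down the tree, are the same as in HSW.

#### 1.3.2. Agnostic Setting

The previous route simulates the realizable bandit learner to build a second family of experts, and passes this family to EXPINF. We reuse the first family. We keep the idea of restarting on growing sets of experts, but the algorithm we restart is an urn, which needs no loss estimates.

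If $n$ balls carry the number of a given expert, we track $1/(n+1)$. Losing such a ball has probability proportional to $n$, and raises this quantity by the fraction $1/n$. Gaining one has probability proportional to $n+2$, and lowers it by the fraction $1/(n+2)$. In both cases $n$ cancels. These two cancellations bound an exponential moment of the regret, so no separate concentration argument is required.

### 1.4. Organization

Section 2 fixes the model. Sections 3 and 4 contain the complete proofs for the realizable and agnostic settings, and Section 5 concludes.

## 2. Notations, Definitions, and Preliminaries

**Model Setting.** In round $t\in\mathbb{N}=\{1,2,\dots\}$, the adversary uses the past play to choose $(X_t,Y_t)\in\mathcal{X}\times\mathcal{Y}$, and displays $X_t$. The learner then predicts $\hat Y_t$, possibly at random. Afterwards it observes $Y_t$ under *full supervision*, and only $\mathbb{I}[\hat Y_t\ne Y_t]$ under *bandit feedback*.

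For $V\subseteq\mathcal{Y}^{\mathcal{X}}$, an infinite sequence of labeled instances is *$V$-realizable* if each of its finite prefixes agrees with some member of $V$. We write
$$V_{x,y}=\{c\in V: c(x)=y\},\qquad x_{\le t}=(x_1,\dots,x_t).$$

**Learnability.** A *realizable adversary* must produce a $\mathcal{C}$-realizable sequence. The class is learnable in the realizable setting if one learner makes finitely many mistakes against each such adversary.

In the agnostic setting, $Y_t$ is unrestricted. The adversary also adaptively chooses hidden labels $Y_t^*$, subject to $\{(X_t,Y_t^*)\}_{t\in\mathbb{N}}$ being $\mathcal{C}$-realizable. The *regret* is
$$R_T=\sum_{t=1}^T\Big(\mathbb{I}[\hat Y_t\ne Y_t]-\mathbb{I}[Y_t^*\ne Y_t]\Big).$$
The class is learnable in this setting if one learner achieves $\limsup_T\mathbb{E}[R_T]/T\le0$ against each adversary.

As in HSW, learners are not required to be measurable in the instances. For the upper bounds we condition on the adversary's private randomness, if any. The first $T$ rounds then depend on finitely many random choices of our learner, each with finitely many outcomes, so all probabilities below are well defined.

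**Definition 5 (Infinite Multiclass Littlestone Tree)** *Consider the complete infinite binary tree, with an instance at every node and distinct labels on the two edges leaving each node. A path from the root gives a sequence of labeled instances, by pairing each node with the edge taken from it. The tree is an infinite multiclass Littlestone tree for $\mathcal{C}$ if every finite path from the root agrees with some member of $\mathcal{C}$.*

**Definition 6 (Small and Large Classes)** *An expert is a function $g:\bigcup_{t\ge1}\mathcal{X}^t\to\mathcal{Y}$. It fits a sequence $\{(x_t,y_t)\}_{t\in\mathbb{N}}$ if $g(x_{\le t})=y_t$ for all $t$. A set of experts covers $V$ if each $V$-realizable sequence is fit by one of them. We call $V$ small if it has a countable cover, and large otherwise.*

The empty class has no realizable sequences, so every large class is non-empty.

## 3. Realizable Setting

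Both upper bounds come from the following statement.

**Theorem 7** *If $\mathcal{C}$ has no infinite multiclass Littlestone tree, then $\mathcal{C}$ is small.*

We prove it by iterating one lemma.

**Lemma 8 (Splitting)** *If $V$ is large, there are an instance $x$ and labels $y\ne y'$ such that $V_{x,y}$ and $V_{x,y'}$ are both large.*

**Proof** Suppose not. Then for each $x$ we can choose a label $f(x)$ such that $V_{x,y}$ is small for every $y\ne f(x)$. For each such pair $(x,y)$, choose a cover $g_{x,y,1},g_{x,y,2},\dots$ of $V_{x,y}$. For $y=f(x)$, let the $g_{x,y,j}$ be arbitrary experts. Define the expert $h(x_{\le t})=f(x_t)$ and, for each $(s,y,j)\in\mathbb{N}\times\mathcal{Y}\times\mathbb{N}$, the expert
$$
h_{s,y,j}(x_{\le t})=
\begin{cases}
f(x_t) & \text{if } t<s,\\
g_{x_s,y,j}(x_{\le t}) & \text{if } t\ge s.
\end{cases}
$$
This family is countable even when $\mathcal{X}$ is not, because each expert reads $x_s$ from its input.

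Take any $V$-realizable sequence. If $y_t=f(x_t)$ for all $t$, then $h$ fits it. Otherwise, let $s$ be the first round with $y_s\ne f(x_s)$. A member of $V$ that agrees with a prefix of length at least $s$ lies in $V_{x_s,y_s}$. Hence the whole sequence is $V_{x_s,y_s}$-realizable, and some $g_{x_s,y_s,j}$ fits it. Then $h_{s,y_s,j}$ fits it too. So $V$ is small, a contradiction. ∎

**Proof of Theorem 7** Suppose $\mathcal{C}$ is large, and attach it to the root of the infinite binary tree. At a node with a large class $V$ attached, take $x,y,y'$ from Lemma 8. Put $x$ on the node and $y,y'$ on its two edges, and attach $V_{x,y}$ and $V_{x,y'}$ to the corresponding children. The class attached to any node is a non-empty subset of $\mathcal{C}$ whose members agree with the path to that node. This is an infinite multiclass Littlestone tree. ∎

**Proof of Theorem 1** Suppose there is no infinite tree, and let $g_1,g_2,\dots$ cover $\mathcal{C}$. The learner starts by following $g_1$, and moves from $g_i$ to $g_{i+1}$ whenever it is told that it erred. Some expert $g_{i^*}$ fits the sequence that is played. The learner never moves past this expert, so it makes at most $i^*-1$ mistakes.

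Suppose instead that there is an infinite tree. The adversary walks down from the root using independent fair coins. It plays the instance at the current node as $X_t$, and the label of the chosen edge as $Y_t$. This sequence is realizable. Given the past, $X_t$, and $\hat Y_t$, the label $Y_t$ is uniform on two distinct values. Each round is therefore a mistake with probability at least $1/2$, even under full supervision. ∎

The lower bound also gives a fixed bad sequence for each learner. Let $m_T(b)$ be the expected number of mistakes in $T$ rounds on the branch $b$. Since $m_T(b)/T\le1$, Fatou's lemma gives $\mathbb{E}_b[\limsup_T m_T(b)/T]\ge1/2$. Hence $\limsup_T m_T(b)/T\ge 1/2$ for some $b$.

Corollary 2 follows, because a bandit learner can be run under full supervision and the lower bound holds for both kinds of feedback.

## 4. Agnostic Setting

We first compete with $k$ experts, using an urn of $N$ balls. Put $D=N-1+2k$.

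---

**Algorithm Urn$(k,N)$**

Start with $N$ balls, each marked arbitrarily with a number in $\{1,\dots,k\}$. In every round:

1. Draw a ball uniformly at random, and follow the expert whose number it carries.
2. If the prediction is correct, return the ball. Otherwise, discard it.
3. If the ball was discarded, add a new one. Mark it $j$ with probability $(n_j+2)/D$, where $n_j$ counts the remaining balls marked $j$.

---

The probabilities in Step 3 sum to one, since $N-1$ balls remain. The algorithm uses only bandit feedback.

**Lemma 9 (Urn)** *Suppose that in each round the true label and the experts' predictions are fixed before the draw, with any dependence on the past. Let $L_T$ and $L_T^i$ count the mistakes of Urn$(k,N)$ and of expert $i$ in the first $T$ rounds. Then, for all $i\le k$ and $T\le N^2$,*
$$\mathbb{E}\exp\left(\frac{L_T-L_T^i}{N}\right)\le (N+1)\,e^{2k}.$$

**Proof** Consider one round, and condition on everything before the draw. Let $\ell^i$ and $\ell$ be the indicators that expert $i$ and the learner err in this round. Thus $\ell^i$ is fixed, and $\ell$ is determined by the draw. Let $n$, $n'$, and $n''$ count the balls marked $i$ before Step 1, after Step 2, and after Step 3, respectively.

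We have $n'=n-1$ with probability $\ell^i n/N$, and $n'=n$ otherwise. A decrease is possible only if $n\ge1$, and it multiplies $1/(n+1)$ by $1+1/n$. Hence
$$\mathbb{E}\left[\frac1{n'+1}\right]\le\frac{1+\ell^i/N}{n+1}\le\frac{e^{\ell^i/N}}{n+1}.\tag{1}$$

Given the draw, we have $n''=n'+1$ with probability $\ell\,(n'+2)/D$, and $n''=n'$ otherwise. An increase multiplies $1/(n'+1)$ by $1-1/(n'+2)$. Hence
$$\mathbb{E}\left[\frac1{n''+1}\,\middle|\,\text{draw}\right]=\frac{1-\ell/D}{n'+1}\le\frac{e^{-\ell/D}}{n'+1}.\tag{2}$$

Multiply (2) by $e^{\ell/D-\ell^i/N}$, average over the draw, and apply (1). This gives
$$\mathbb{E}\left[\frac{e^{\ell/D-\ell^i/N}}{n''+1}\right]\le\frac1{n+1}.$$
Consequently, the expectation of
$$Z_t=\frac{\exp\left(L_t/D-L_t^i/N\right)}{1+\#\{\text{balls marked } i \text{ after round } t\}}$$
does not increase with $t$. Since $Z_0\le1$ and the denominator is at most $N+1$, we obtain $\mathbb{E}\exp(L_T/D-L_T^i/N)\le N+1$. Finally, $L_T\le N^2\le ND$, so
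$$\frac{L_T}{N}-\frac{L_T}{D}=\frac{(2k-1)L_T}{ND}\le 2k,$$
and the lemma follows. ∎

Restarting the urn lets us compete with an entire cover.

**Theorem 10** *If $\mathcal{C}$ is small, there is a bandit learner with the following guarantee against every adversary. Almost surely, there is a finite $B$ such that*
$$R_T\le B+10\sqrt{T}\log_2(4T)\qquad\text{for all } T\in\mathbb{N}.$$

**Proof** Let $g_1,g_2,\dots$ cover $\mathcal{C}$. For $k\in\mathbb{N}$, *epoch $k$* consists of the rounds $4^{k-1}\le t<4^k$. In this epoch, run a fresh copy of Urn$(k,2^k)$, in which expert $i$ predicts $g_i(X_{\le t})$.

Call epoch $k$ *bad* if, on some initial segment of it, the learner makes at least $5k2^k$ more mistakes than one of $g_1,\dots,g_k$. For a fixed segment and a fixed expert, Lemma 9 and Markov's inequality bound the probability of this by $(2^k+1)e^{-3k}$. There are $k$ experts and fewer than $4^k$ segments, so
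$$\mathbb{P}(\text{epoch } k \text{ is bad})\le k\,4^k(2^k+1)e^{-3k}\le 2k\,(8/e^3)^k.$$
This is summable. By the Borel–Cantelli lemma, almost surely only finitely many epochs are bad.

Fix such an outcome. The sequence $\{(X_t,Y_t^*)\}_{t\in\mathbb{N}}$ is realizable, so some $g_{i^*}$ predicts $Y_t^*$ in every round. The index $i^*$ may depend on the outcome. Choose $k_0\ge i^*$ such that no epoch after $k_0$ is bad. The first $k_0$ epochs contribute at most $4^{k_0}$ to the regret, and any initial segment of a later epoch $k$ contributes at most $5k2^k$. If round $T$ lies in epoch $m$, then $4^m\le4T$, and
$$R_T\le 4^{k_0}+\sum_{k=1}^m5k2^k\le 4^{k_0}+10\,m\,2^m\le 4^{k_0}+10\sqrt T\log_2(4T).$$
Take $B=4^{k_0}$. ∎

**Proof of Theorem 3** If there is no infinite tree, Theorems 7 and 10 give $\limsup_T R_T/T\le0$ almost surely. Since $R_T/T\le1$, Fatou's lemma yields
$$\limsup_{T\to\infty}\frac{\mathbb{E}[R_T]}{T}\le\mathbb{E}\left[\limsup_{T\to\infty}\frac{R_T}{T}\right]\le0.$$
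If there is an infinite tree, use the random walk from the proof of Theorem 1 and set $Y_t^*=Y_t$. The regret is then the number of mistakes, so $\mathbb{E}[R_T]\ge T/2$. ∎

This lower bound also holds under full supervision, which proves Corollary 4.

## 5. Conclusion, Discussion, and Future Directions

Both dichotomies of HSW come from one alternative that does not mention feedback: a class has either an infinite Littlestone tree or a countable cover by experts. A tree defeats even a fully supervised learner. A cover suffices even for a bandit learner, through enumeration in the realizable setting and an urn in the agnostic setting.

The almost-sure rate $O(\sqrt T\log T)$ in Theorem 10 is better than the $O(T^{3/4}\log^{3/2}T)$ in the proof of HSW. This gain comes from the restart schedule and is not special to the urn.

We close with two questions.

- Lemma 8 selects covers using the axiom of choice. Applications to i.i.d. data need measurable learners, which Bousquet et al. (2021) and Hanneke, Moran, and Zhang (2023) obtain under regularity assumptions through their ordinal analysis. Is there an equally short measurable version of the splitting argument?
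- Lemma 9 depends on an exact match between the probability of an update and its effect on $1/(n+1)$. Which other feedback models admit an urn with this property?
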